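\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\allowdisplaybreaks[4]
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\BB{\mathcal{B}}
\def\CC{\mathcal{C}}
\def\LL{\mathcal{L}}
\def\A{\mathcal{A}}
\def\W{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Learning with Arbitrary Schauder Bases\\ in $\CC(\Omega)$ and $\LL^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a risk minimizer for a general convex loss when the target is approximated by an arbitrary Schauder basis and the error is measured in the Banach norm. This includes the space $\CC(\Omega)$, left open by Bai, Lu and Shi. We show that Stone's rates require neither localization nor orthogonality of the basis. Suppose that $L$ basis functions approximate the target within $L^{-r}$. A one-pass stochastic approximation method, with inputs drawn from measures determined by the basis, attains the rate $n^{-r/(2r+1)}$ in $\LL^p$ for $2\le p<\infty$ and the rate $(\ln n/n)^{r/(2r+1)}$ in $\CC(\Omega)$. The latter is minimax optimal for every Schauder basis. For inputs from an unknown distribution, we show that uniform learning is governed by a Remez inequality, which every basis satisfies for a suitable measure. In this setting the least-squares loss retains Stone's rate up to logarithms, and general convex losses retain it up to a factor $\exp(O(\sqrt{\ln n}))$. This factor is sharp: for one basis and input distribution, the conditional median is harder to estimate than the conditional mean by a factor $\exp(\Theta(\sqrt{\ln n}))$.
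\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)$ have law $\rho$, and let $\BB$ be a Banach space of functions on the input space $\Omega$. Our aim is to recover
\[
f_\rho\in\arg\min_{f\in\BB}\ \EE_\rho\left[\ell(f(X),Y)\right]
\]
from $n$ observations, where $\ell$ is convex in its first argument. Given a Schauder basis $\{\phi_j\}_{j\ge1}$ of $\BB$, it is natural to work in the subspaces $\BB_L=\mathrm{span}\{\phi_1,\dots,\phi_L\}$ and to let $L$ grow with $n$. Online methods of this kind attain minimax rates for orthonormal systems and for wavelets \cite{ZS,BCS,LGW}. Bai, Lu and Shi \cite{BLS} treated general Schauder bases of $\LL^p$ by stochastic mirror descent and obtained an excess risk of order $n^{-\min\{1/2,1/p\}}$, up to logarithms. This exponent does not improve with smoothness and vanishes as $p\to\infty$. They asked how the approach could be carried over to $\CC(\Omega)$.

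The reason to work in $\CC(\Omega)$, or in $\LL^p$ with $p$ large, is to control the error in that norm. The benchmark is Stone's theorem \cite{Stone}. For classical smoothness classes with approximation error $L^{-r}$, the optimal rates are $n^{-r/(2r+1)}$ in $\LL^p$ and $(\ln n/n)^{r/(2r+1)}$ in the uniform norm. Series least squares attains the uniform rate when the $\LL^2$ projections are bounded in that norm, as for splines and wavelets \cite{CC,BCCK}. For other losses, optimal uniform rates are known for locally supported bases \cite{CFS}, while the theory for general bases restricts the growth of $L$ more severely \cite{BCCF}. A Schauder basis need have none of this structure, and two obstacles appear.

First, for $p>2$ the dimension of a subspace does not control the sample size. For $p\le2$, about $L$ well-chosen function values give a near-best approximation from any $L$-dimensional subspace \cite{CM,MMWY}. For $2<p<\infty$ one may need about $L^{p/2}$ values \cite{MMWY}, and for $p=\infty$ exponentially many \cite{DKWY,LSW}. Indeed, let $\Omega$ consist of $M$ nearly orthogonal unit vectors in $\RR^L$. Linear functions approximate the indicator of any point with relative error $O(M^{1/p}\sqrt{\ln M/L})$, but locating that point takes order $M$ evaluations. With $O(L)$ values, the general guarantee in the uniform norm loses a factor $\sqrt L$ \cite{KPUU}.

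Second, the minimizer of the risk over a subspace can be a poor uniform approximation \cite{ACK,MS}. Let $\Omega=\{a,b\}$ with $\rho_X(a)=1/D\le1/2$, and let the subspace be spanned by the function with values $1$ at $a$ and $D^{-1/2}$ at $b$. The target $f_\rho=\epsilon\mathbf 1_{\{b\}}$ lies within $\epsilon$ of this subspace, yet its least-squares projection is at least $\epsilon\sqrt D/4$ at $a$. Changing the Bregman distance does not change this minimizer.

We show that both obstacles can be overcome for every Schauder basis. Against the first, we prove that a bounded operator of rank $L$ on $\LL^p$, $p\ge2$, can be evaluated from $n$ function values with relative error $O(\sqrt{L/n})$, with one more logarithm in $\CC(\Omega)$. Thus the boundedness of the partial sums, which is what defines a Schauder basis, removes the barrier $L^{p/2}$. This gives a stochastic approximation method that attains Stone's rates (Theorem~\ref{thm:sa}). Against the second, we prove that a function in $\BB_L\subset\CC(\Omega)$ that is concentrated on a set of measure $v$ has only about $Lv$ degrees of freedom, as if the basis were local. This yields an estimator for general convex losses and an unknown input distribution (Theorem~\ref{thm:passive}). It loses a factor $\exp(O(\sqrt{\ln n}))$, and we prove that no estimator avoids such a loss (Theorem~\ref{thm:lower}).

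Several of our tools are borrowed. The change of density is due to Lewis \cite{Lewis}, and its use for sampling, together with the dual Sudakov inequality, goes back to work on subspaces of $\LL^p$ \cite{BLM}. The multilevel iteration follows the $\LL^2$ methods of \cite{WW,Krieg}. The estimator for general losses is built from tests in the manner of Le Cam and Birg\'e \cite{Birge}, and it compares two candidates only where they differ substantially, as in \cite{ACK}. The linear weights used for least squares are in the spirit of \cite{Donoho}. Our last lower bound uses an information recursion of the kind familiar from broadcasting on trees \cite{EKPS}.

Section~\ref{sec:prelim} introduces the sampling measures and the Remez inequality. Section~\ref{sec:main} states the algorithm and the results, Section~\ref{sec:proofs} proves them, and Appendix~\ref{sec:appendix} contains two auxiliary lemmas.

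\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega$ is a compact metric space. The space $\BB$ is either $\LL^p_\mu(\Omega)$, with $2\le p<\infty$ and $\mu$ a probability measure, or $\CC(\Omega)$, in which case we write $p=\infty$. Its norm is $\|\cdot\|$. For $p=\infty$ we use the same symbol for the supremum norm of a bounded Borel function. Let $\{\phi_j\}$ be a Schauder basis of $\BB$, with coefficient functionals $\phi_j^*$ and partial sums $S_L$. The basis constant $K=\sup_L\|S_L\|$ is finite, and $\|f-S_Lf\|\le(1+K)\dist(f,\BB_L)$ \cite{AK}. For $p=\infty$ the $\phi_j^*$ are measures, so $S_L$ extends to bounded Borel functions with the same norm.

For $r>0$, smoothness is measured by the class
\[
\A^r=\left\{f\in\BB\ :\ \|f\|\le1,\ \ \dist(f,\BB_L)\le L^{-r}\text{ for all }L\ge1\right\}.
\]
Let $q\in[1,2]$ be the conjugate exponent of $p$. For a normalized basis, the generalized Besov ball $\{\sum_j j^{2sp}|\phi_j^*(f)|^p\le1\}$ of \cite{BLS} lies in a multiple of $\A^r$ with $r=2s-1/q$, whenever this is positive. We put $\bar L=L$ if $p<\infty$ and $\bar L=L\ln(2L)$ if $p=\infty$.

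We now attach a probability measure to each $L$. For $p=\infty$, choose a probability measure $\mu$ that dominates all $\phi_j^*$. In every case, $\phi_1^*,\dots,\phi_L^*$ then span an $L$-dimensional subspace of $\LL^q_\mu$. By Lewis' theorem \cite{Lewis} (see also \cite[Section 15.5]{LT}), this subspace has a basis $h=(h_1,\dots,h_L)$ such that $\int H^{q-2}h_ih_j\,d\mu=\delta_{ij}$, where $H=|h|$ is the Euclidean norm and the integral is over $\{H>0\}$. Set $u=h/H$ and $d\nu=H^qd\mu$. Then
\begin{equation}\label{eq:lewis}
|u|=1,\qquad \int uu^{\top}d\nu=I_L,\qquad \nu(\Omega)=L.
\end{equation}
The \emph{sampling measure} is $\omega_L=\nu/L$. There is a linear map $A:\RR^L\to\BB_L$, written $(Az)(x)=\langle a(x),z\rangle$, such that $S_Lf=A\int fh\,d\mu$. Hence
\begin{equation}\label{eq:kernel}
S_Lf=\int f(t)\,\Gamma_L(\cdot,t)\,d\omega_L(t),\qquad \Gamma_L(x,t)=LH(t)^{1-q}\langle a(x),u(t)\rangle .
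\end{equation}
In coordinates, $\Gamma_L(x,t)=\sum_{j\le L}\phi_j(x)\psi_{j,L}(t)$, where $\psi_{j,L}$ is the density of $\phi_j^*$ with respect to $\omega_L$.

\begin{definition}
Let $E\subset\CC(\Omega)$ be a finite-dimensional subspace, and let $\Lambda,D\ge2$. A probability measure $\omega$ satisfies the Remez inequality $R(\Lambda,D)$ on $E$ if
\[
\omega\left\{x:|e(x)|\ge\|e\|/\Lambda\right\}\ge1/D\qquad\text{for all }e\in E.
\]
It is admissible for a basis of $\CC(\Omega)$ if there are $\Lambda$ and $C$ such that it satisfies $R(\Lambda,CL\ln^2(2L))$ on every $\BB_L$.
\end{definition}

\begin{lemma}\label{lem:remez}
Let $p=\infty$. Then $|\Gamma_L|\le KL$, and $\int|\Gamma_L(x,t)|\,d\omega_L(t)\le K$ for all $x$. The measure $\omega_L$ satisfies $R(2K,2KL)$ on $\BB_L$. In particular, every Schauder basis of $\CC(\Omega)$ has an admissible measure, namely $\sum_{k\ge1}\omega_{2^k}/(k(k+1))$.
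\end{lemma}
\begin{proof}
The functional $f\mapsto S_Lf(x)$ has norm $\int|\langle a(x),u\rangle|\,d\nu\le K$. By \eqref{eq:lewis},
\[
|a(x)|^2=\int\langle a(x),u\rangle^2d\nu\le K|a(x)|,
\]
so $|a(x)|\le K$. This proves both kernel bounds. If $e\in\BB_L$ and $|e(x)|=\|e\|=1$, then \eqref{eq:kernel} gives $1\le\frac12+KL\,\omega_L\{|e|\ge1/(2K)\}$.
\end{proof}

\section{Main Results}\label{sec:main}

We work under one of two assumptions. Let $g_\ell(u,y)$ be a measurable subgradient of the convex function $\ell(\cdot,y)$. It is nondecreasing in $u$.

\begin{assumption}[General loss]\label{as:loss}
We have $\sup|f_\rho|\le1$. There is $c_\ell>0$ such that for each $t\in(0,1]$ there is $a_t>0$ with
\[
\EE\left[\exp\left(\mp a_t\,g_\ell(f_\rho(x)\pm t,Y)\right)\,\middle|\,X=x\right]\le1-c_\ell t^2\qquad\text{for all }x\in\Omega.
\]
\end{assumption}

\begin{assumption}[Least squares]\label{as:ls}
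$Y=f_\rho(X)+\xi$, where $\EE[e^{\lambda\xi}\mid X]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\RR$.
\end{assumption}

Assumption~\ref{as:loss} holds, with $a_t$ proportional to $t$, whenever the variables $\pm g_\ell(f_\rho(x)\pm t,Y)$ have conditional mean at least $ct$ and uniformly sub-exponential tails. It requires no differentiability of the loss and no regularity of the conditional law in $x$. For a bounded target it covers:
\begin{itemize}
\item the pinball and Huber losses, when the conditional density is bounded below near $f_\rho(x)$, with no moment condition on $Y$;
\item the logistic loss;
\item the least-squares and expectile losses, with sub-exponential noise.
\end{itemize}
Unless stated otherwise, constants $c,C>0$ may depend on $p,r,K,\Lambda,c_\ell,\sigma$ and on the parameters $c_0,\gamma$ below. They do not depend on $n,L,D$ or $k$.

\subsection{Dual Schauder Stochastic Approximation}

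The method of \cite{BLS} updates the $j$-th coefficient using $\phi_j(X)$. Algorithm~\ref{alg} uses the dual function $\psi_{j,L}(X)$ instead. Its iterates therefore track the partial sums $S_Lf_\rho$ rather than the risk minimizers over $\BB_L$. The loss enters through a one-dimensional problem at each input.

\begin{algorithm}[ht]
\small
\begin{algorithmic}
\State{\textbf{set}: final dimension $L=2^J$, batch factor $B$, number of replicates $m$}
\State{\textbf{initialize}: $f_0=0$}
\For{$k=1,\dots,J$}
\State{Put $L_k=2^k$ and $n_k=\lceil B\bar L_k\rceil$, and draw $X_1,\dots,X_{n_k}$ independently from $\omega_{L_k}$}
\State{General loss: observe independent responses $Y_{i,1},\dots,Y_{i,m}$ at $X_i$, and let}
\State{\qquad $V_i$ be the smallest minimizer of $\sum_{l\le m}\ell(\cdot,Y_{i,l})$ on $[-1,1]$}
\State{Least squares: observe one response $Y_i$ at $X_i$, and let $V_i=Y_i$}
\State{$\displaystyle f_k\leftarrow f_{k-1}+\sum_{j\le L_k}\Big(\frac1{n_k}\sum_{i\le n_k}\big(V_i-f_{k-1}(X_i)\big)\psi_{j,L_k}(X_i)\Big)\phi_j$}
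\EndFor
\State{\textbf{return} $f_J$}
\end{algorithmic}
\caption{Dual Schauder Stochastic Approximation}
\label{alg}
\end{algorithm}

Each response is used once, and the inputs do not depend on the responses. Once the sampling measures and dual functions are available, the coefficient updates take $O(L)$ operations per input and $O(L)$ storage.

\begin{theorem}\label{thm:sa}
Let $\{\phi_j\}$ be any Schauder basis of $\BB$, where $2\le p\le\infty$, and let $f_\rho\in\A^r$. Let $n$ be the total number of responses used by Algorithm~\ref{alg}. There is $B_0=B_0(p,r,K)$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:loss}, with $B=B_0$ and any $m\ge1$,
\[
\EE\|f_J-f_\rho\|\le C\Big(L^{-r}+\sqrt{\bar L/n}\Big).
\]
\item Under Assumption~\ref{as:ls}, with any $B\ge B_0$ and with $C$ independent of $\sigma$ and $B$,
\[
\EE\|f_J-f_\rho\|\le C\Big(L^{-r}+\sigma\sqrt{\bar L/n}\Big).
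\]
\end{enumerate}
Balancing the two terms gives the rate $n^{-r/(2r+1)}$ in $\LL^p$ and the rate $(\ln n/n)^{r/(2r+1)}$ in $\CC(\Omega)$.
\end{theorem}

The constants depend on the basis only through $K$, and every $r>0$ is allowed. For $\sigma=0$, part (ii) says that $O(L)$ function values give the error $O(L^{-r})$ in $\LL^p$ for every finite $p\ge2$.

\subsection{Unknown Input Distribution}

We now take $\BB=\CC(\Omega)$ and return to the sampling model of \cite{BLS}: the pairs $(X_i,Y_i)$, $i\le n$, are independent with an unknown law $\rho$. The next theorem applies to any subspace.

\begin{theorem}\label{thm:passive}
Let $E\subset\CC(\Omega)$ be finite-dimensional, let $n\ge3$ and $2\le D\le n$, and let $\|f_\rho\|\le1$. In (i) and (ii), suppose that $\rho_X\ge c_0\omega$, where $\omega$ satisfies $R(\Lambda,D)$ on $E$.
\begin{enumerate}[label=(\roman*)]
\item For each integer $k\ge1$ there is an estimator, depending only on $E,\omega,\Lambda,D,k$ and $\ell$, such that under Assumption~\ref{as:loss}
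\[
\EE\|\hat f-f_\rho\|\le C^k\Big(\dist(f_\rho,E)+\sqrt{D^{1+1/k}/n}\,\ln n\Big).
\]
\item Let $D\le n^{1-\gamma}$ with $\gamma>0$. There is an estimator, depending only on $E$ and $D$ and computed by $n+1$ linear programs, such that under Assumption~\ref{as:ls}
\[
\EE\|\hat f-f_\rho\|\le C\Big(\dist(f_\rho,E)+\sqrt{D\ln n/n}\Big).
\]
\item Conversely, suppose that $\rho_X$ violates $R(\Lambda,D)$ on $E$ and that the noise is standard Gaussian. Then for every estimator there is $f_\rho$ with
\[
\dist(f_\rho,E)\le\Lambda^{-1}\sqrt{D/n}\qquad\text{and}\qquad\EE\|\hat f-f_\rho\|\ge\tfrac18\sqrt{D/n}.
\]
\end{enumerate}
\end{theorem}

By (iii), a guarantee of the form in (i) or (ii) forces a Remez inequality for $\rho_X$. By Lemma~\ref{lem:remez}, a measure with such an inequality exists for every basis. Taking $E=\BB_L$ and $k=\lceil\sqrt{\ln n}\rceil$, and balancing the terms, we obtain the following.

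\begin{corollary}\label{cor}
Let $\{\phi_j\}$ be any Schauder basis of $\CC(\Omega)$, let $\omega$ be admissible, and let $\rho_X\ge c_0\omega$. Uniformly over $f_\rho\in\A^r$, the estimators above satisfy
\[
\EE\|\hat f-f_\rho\|\le
\begin{cases}
e^{C\sqrt{\ln n}}\,n^{-r/(2r+1)}&\text{under Assumption~\ref{as:loss}},\\
C(\ln^3n/n)^{r/(2r+1)}&\text{under Assumption~\ref{as:ls}},
\end{cases}
\]
where $C$ also depends on the admissibility constants. If instead $\rho_X\ge c_0\omega_L$ with $L\asymp(n/\ln n)^{1/(2r+1)}$, the second bound holds with $\ln n$ in place of $\ln^3n$.
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $r>0$ and let $n$ be sufficiently large.
\begin{enumerate}[label=(\roman*)]
\item Take any Schauder basis of $\CC(\Omega)$. Let $Y_i=f_\rho(X_i)+\xi_i$, where the $\xi_i$ are independent standard Gaussian variables and $(X_1,\dots,X_n)$ has any law independent of them and of $f_\rho$. Then every estimator satisfies
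\[
\sup_{f_\rho\in\A^r}\EE\|\hat f-f_\rho\|\ge c\,(\ln n/n)^{r/(2r+1)}.
\]
\item There are a compact set $\Omega\subset[0,1]$, a Schauder basis of $\CC(\Omega)$ and an admissible measure $\omega$ with the following property. For $\ell(u,y)=|u-y|$ and independent observations with $\rho_X=\omega$, every estimator satisfies
\[
\sup_\rho\EE\|\hat f-f_\rho\|\ge e^{c\sqrt{\ln n}}\,n^{-r/(2r+1)}.
\]
The supremum is over laws with $f_\rho\in\A^r$ whose conditional densities lie between two absolute positive constants on $[f_\rho(x)-1,f_\rho(x)+1]$.
\end{enumerate}
\end{theorem}

Part (i) shows that Theorem~\ref{thm:sa} is optimal up to a constant for every Schauder basis of $\CC(\Omega)$. For $p<\infty$, its rate cannot be improved for the Haar basis, by the usual hypercube argument \cite{Tsybakov}. The laws in part (ii) satisfy Assumption~\ref{as:loss}, so the factor $e^{C\sqrt{\ln n}}$ in Corollary~\ref{cor} is sharp up to the value of $C$. For the same basis and the same inputs, the conditional mean can be estimated with only a logarithmic loss.

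\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sa}}

The main step is the following sampling inequality.

\begin{lemma}\label{lem:sampling}
Let $(X_i,V_i)$, $i\le n$, be independent copies of $(X,V)$, where $X\sim\omega_L$ and $V=f(X)+\xi$ with $\|f\|<\infty$. Suppose that $\EE[\xi\mid X]=0$ and $\EE[|\xi|^j\mid X]\le j!\,\varsigma^j$ for all integers $j\ge1$. If $n\ge\bar L$, then
\[
\EE\Big\|\frac1n\sum_{i\le n}V_i\,\Gamma_L(\cdot,X_i)-S_Lf\Big\|\le C_1(\|f\|+\varsigma)\sqrt{\bar L/n},\qquad C_1=C_1(p,K).
\]
\end{lemma}
\begin{proof}
Put $W(x)=V\Gamma_L(x,X)$, so that $\EE W=S_Lf$ by \eqref{eq:kernel}. Let $\Delta\in\BB_L$ denote the error in the statement.

\emph{The case $p<\infty$.} Let $v(t)=H(t)^{1-q}\,\EE[|V|^p\mid X=t]^{1/p}$. Since $p(q-1)=q$ and $\mu$ is a probability measure,
\begin{equation}\label{eq:v}
\int v^p\,d\nu\le C(\|f\|+\varsigma)^p.
\end{equation}
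For $z\in\RR^L$, let $f_z=\langle z,u\rangle H^{q-1}$ on $\{H>0\}$ and $f_z=0$ elsewhere. By \eqref{eq:lewis}, $\int f_zh\,d\mu=z$, so $S_Lf_z=Az$. The boundedness of $S_L$ therefore gives
\begin{equation}\label{eq:A}
\|Az\|^p\le K^p\|f_z\|^p=K^p\int|\langle z,u\rangle|^p\,d\nu .
\end{equation}
We apply Rosenthal's inequality \cite{Rosenthal} at each $x$ and integrate:
\begin{equation}\label{eq:ros}
\EE\|\Delta\|^p\le Cn^{-p/2}\int\big(\EE W(x)^2\big)^{p/2}d\mu(x)+Cn^{1-p}\,\EE\|W\|^p .
\end{equation}
For a unit vector $z$ we have $|\langle z,u\rangle|^p\le\langle z,u\rangle^2$, so \eqref{eq:A} and \eqref{eq:lewis} give $\|Az\|\le K$. Hence
\begin{equation}\label{eq:second}
\EE\|W\|^p=L^{p-1}\int v^p\|Au\|^p\,d\nu\le K^pL^{p-1}\int v^p\,d\nu .
\end{equation}
For the first term of \eqref{eq:ros}, let $M=\int v^2uu^\top d\nu$. Then $\EE W(x)^2\le L\,a(x)^\top Ma(x)$. Insert $z=M^{1/2}G$ in \eqref{eq:A}, with $G$ a standard Gaussian vector, and take expectations. The Gaussian moment cancels from both sides, leaving
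\[
\int\big(a^\top Ma\big)^{p/2}d\mu\le K^p\int\big(u^\top Mu\big)^{p/2}d\nu .
\]
Now $u(t)^\top Mu(t)=\int v(t')^2\langle u(t),u(t')\rangle^2d\nu(t')$. By \eqref{eq:lewis}, the kernel $\langle u(t),u(t')\rangle^2$ integrates to $1$ in each variable. Jensen's inequality thus gives $\int(u^\top Mu)^{p/2}d\nu\le\int v^pd\nu$. Together with \eqref{eq:v}, \eqref{eq:ros} and \eqref{eq:second}, this yields
\[
\EE\|\Delta\|^p\le CK^p(\|f\|+\varsigma)^p\left((L/n)^{p/2}+(L/n)^{p-1}\right).
\]
The claim follows because $L\le n$ and $p-1\ge p/2$.

\emph{The case $p=\infty$.} Put $b=\|f\|+\varsigma$. Lemma~\ref{lem:remez} gives $\EE|W(x)|^j\le j!\,(Kb)^jL^{j-1}$ for all $x$ and $j\ge2$. By Lemmas~\ref{lem:remez} and~\ref{lem:A1}(ii), there is a set $Z$ of at most $CL^2$ points with $\|\Delta\|\le4K\max_Z|\Delta|$. The maximal form of Bernstein's inequality \cite[Theorem 2.10 and Corollary 2.6]{BLuM} gives
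\[
\EE\max_Z|\Delta|\le CKb\Big(\sqrt{L\ln(2|Z|)/n}+L\ln(2|Z|)/n\Big).
\]
This proves the lemma.
\end{proof}

We now prove the theorem. Let $\bar f(x)=\EE[V_i\mid X_i=x]$ and $b=\sup|\bar f-f_\rho|$. Under Assumption~\ref{as:ls}, $b=0$, and $V_i-\bar f(X_i)$ satisfies the moment condition of Lemma~\ref{lem:sampling} with $\varsigma=C\sigma$.

Under Assumption~\ref{as:loss}, the event $V_i>f_\rho(X_i)+t$ implies $\sum_lg_\ell(f_\rho(X_i)+t,Y_{i,l})\le0$ by convexity. For $t\le1$ this has conditional probability at most $(1-c_\ell t^2)^m$, by Markov's inequality. The lower tail is treated in the same way, and $|V_i-f_\rho(X_i)|\le2$. Hence
\[
\PP\left(|V_i-f_\rho(X_i)|>t\mid X_i\right)\le2e^{-c_\ell mt^2/4}\qquad\text{for all }t>0,
\]
so we may take $b,\varsigma\le Cm^{-1/2}$.

Since $f_{k-1}=S_{L_k}f_{k-1}$, the difference $f_k-S_{L_k}\bar f$ is exactly the error in Lemma~\ref{lem:sampling} for the function $\bar f-f_{k-1}$. Put $e_k=\EE\|f_k-f_\rho\|$. Conditioning on $f_{k-1}$ gives
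\[
e_k\le(1+K)2^{-kr}+Kb+C_1B^{-1/2}(e_{k-1}+b+\varsigma).
\]
Choose $B_0\ge1$ with $C_1B_0^{-1/2}\le2^{-r-1}$. As $e_0\le1$, iteration gives $e_J\le C(L^{-r}+b+\varsigma B^{-1/2})$. Finally, $n\le Cm\bar L$ in case (i) and $n\le CB\bar L$ in case (ii). \qed

\subsection{Proof of Theorem~\ref{thm:passive}}

We assign to each $e\in E$ a signed set on which $e$ is large. The point is that few such sets of small measure are needed. For $w:\Omega\to\{-1,0,1\}$, write $|w|_\omega=\omega\{w\ne0\}$.

\begin{lemma}\label{lem:witness}
Let $\omega$ satisfy $R(\Lambda,D)$ on $E$, and let $k\ge1$. Put $\theta=1/(12\Lambda^2)$ and $\vartheta=\theta^k/2$. There are a finite family $\W$ of Borel functions $\Omega\to\{-1,0,1\}$ and a number $Q$ with $D\le Q\le C^kD^{1+1/k}\ln D$ such that:
\begin{enumerate}[label=(\alph*)]
\item for each $e\in E\setminus\{0\}$ there is $w_e\in\W$ with $w_e\,e\ge\vartheta\|e\|$ on $\{w_e\ne0\}$;
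\item $|w|_\omega\ge1/D$ for all $w\in\W$;
\item $\sum_{w\in\W}e^{-T|w|_\omega}\le e^{-T/(2D)}$ for all $T\ge Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: concentrated functions have small entropy.} For $\tau,v>0$, let
\[
U(\tau,v)=\left\{e\in E:\ \|e\|=1,\ \omega\{|e|\ge\tau\}\le v\right\}.
\]
We claim that $U(\tau,v)$ splits into at most $\exp(Cv\tau^{-2}D\ln D)$ classes of diameter at most $6\Lambda^2\tau$.

Take the functions $G_x$ and the set $Z$ of Lemma~\ref{lem:A1}, and define the seminorm $N(f)=\max_{x\in Z}|\int G_xf\,d\omega|$ on $\LL^2_\omega$. It depends only on the orthogonal projection of $f$ onto the span of the $G_x$, $x\in Z$. The dual Sudakov inequality \cite[Section 3.3]{LT} states that the Euclidean unit ball of this span is covered by $\exp(C(\EE N(G)/\eta)^2)$ sets of $N$-diameter $\eta$, where $G$ is a standard Gaussian vector. Since $\int G_x^2d\omega\le\Lambda^2D$, we have $\EE N(G)\le C\sqrt{D\ln D}$. So the ball of radius $\sqrt v$ in $\LL^2_\omega$ splits into at most $\exp(Cv\tau^{-2}D\ln D)$ sets of $N$-diameter at most $\Lambda\tau$.

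For $e\in U(\tau,v)$, the function $e'=e\mathbf 1_{\{|e|\ge\tau\}}$ lies in that ball, and
\[
\Big|e(x)-\int G_xe'\,d\omega\Big|=\Big|\int G_x(e-e')\,d\omega\Big|\le\Lambda\tau.
\]
If $e_1'$ and $e_2'$ lie in the same set, then $\max_Z|e_1-e_2|\le3\Lambda\tau$, and hence $\|e_1-e_2\|\le6\Lambda^2\tau$. This proves the claim.

\emph{Step 2: choice of a level.} Let $\|e\|=1$ and $v_i=\omega\{|e|\ge\theta^i\}$. Then $1/D\le v_1\le\dots\le v_{k+1}\le1$, so $v_{i+1}\le D^{1/k}v_i$ for some $i\le k$. Fix such an $i$, and let $v\in[1/D,1]$ be the power of two with $v/2<v_i\le v$. Call $(i,v)$ the type of $e$. There are at most $k(1+\log_2D)$ types.

The functions of type $(i,v)$ belong to $U(\theta^{i+1},D^{1/k}v)$. By Step 1 they split into at most $e^{Q_0v}$ classes of diameter at most $\theta^i/2$, where
\[
Q_0=C\theta^{-2k-2}D^{1+1/k}\ln D,\qquad C\ge1.
\]
Choose a representative $\tilde e$ in each class, and assign $w=\sign(\tilde e)\mathbf 1_{\{|\tilde e|\ge\theta^i\}}$ to all members of the class. Then (a) and (b) hold, and $|w|_\omega\ge v/2$. For $T\ge Q:=8Q_0$,
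\[
\sum_{w\in\W}e^{-T|w|_\omega/2}\le\sum_{(i,v)}e^{Q_0v-2Q_0v}\le k(1+\log_2D)\,e^{-Q_0/D}\le1 .
\]
Together with (b), this gives (c).
\end{proof}

\paragraph{Proof of (i).}
Let $E_0$ be a countable dense subset of $E$. For distinct $f,f'\in E_0$, say that $f'$ \emph{beats} $f$ if
\[
\sum_{i\le n}w_{f-f'}(X_i)\,g_\ell\Big(\frac{f(X_i)+f'(X_i)}2,Y_i\Big)>0.
\]
Let $R(f)=\sup\{\|f'-f\|:f'\text{ beats }f\}$, with $\sup\emptyset=0$. Choose the first $\tilde f\in E_0$ with $R(\tilde f)\le\inf R+1/n$, and let $\hat f$ be its truncation to $[-1,1]$. Truncation does not increase the error, and it bounds the error by $2$.

Put $T=2Q\ln n$ and define $t>0$ by $nc_0c_\ell t^2=T$. If $t>1$, the asserted bound is trivial. Otherwise, for $w\in\W\cup(-\W)$, Assumption~\ref{as:loss} gives
\[
\EE\exp\big(-a_t\,w(X)\,g_\ell(f_\rho(X)+tw(X),Y)\big)\le1-c_\ell t^2\rho_X\{w\ne0\}\le e^{-T|w|_\omega/n}.
\]
By Markov's inequality and Lemma~\ref{lem:witness}(c), with probability at least $1-2/n$,
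\begin{equation}\label{eq:good}
\sum_{i\le n}w(X_i)\,g_\ell\big(f_\rho(X_i)+tw(X_i),Y_i\big)>0\qquad\text{for all }w\in\W\cup(-\W).
\end{equation}

Assume \eqref{eq:good}. Fix $f^*\in E_0$ with $\|f^*-f_\rho\|\le\epsilon:=\dist(f_\rho,E)+1/n$, and put $\delta=2(t+\epsilon)/\vartheta$. Let $f\in E_0$ satisfy $\|f-f^*\|\ge\delta$, and put $\bar f=(f+f^*)/2$. For both $w=w_{f-f^*}$ and $w=-w_{f^*-f}$, Lemma~\ref{lem:witness}(a) gives
\[
w\,(\bar f-f_\rho)\ge\vartheta\delta/2-\epsilon=t\qquad\text{on }\{w\ne0\}.
\]
Since $g_\ell$ is nondecreasing, \eqref{eq:good} implies $\sum_iw(X_i)g_\ell(\bar f(X_i),Y_i)>0$ for both choices. The first choice shows that $f^*$ beats $f$, and the second shows that $f$ does not beat $f^*$.

Hence $R(f^*)\le\delta$, and so $R(\tilde f)\le\delta+1/n$. Either $\|\tilde f-f^*\|<\delta$, or $f^*$ beats $\tilde f$ and then $\|\tilde f-f^*\|\le R(\tilde f)$. Therefore $\EE\|\hat f-f_\rho\|\le\delta+\epsilon+5/n$, which is the assertion.

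\paragraph{Proof of (ii).}
For each $j\le n$, choose weights $(\alpha_{ji})_{i\le n}$ that minimize
\begin{equation}\label{eq:lp}
\sum_i|\alpha_{ji}|+\frac nD\max_i|\alpha_{ji}|\qquad\text{subject to}\qquad\sum_i\alpha_{ji}e(X_i)=e(X_j)\ \text{ for all }e\in E.
\end{equation}
Put $\hat y_j=\sum_i\alpha_{ji}Y_i$. Let $\tilde f\in E$ minimize $\max_j|\tilde f(X_j)-\hat y_j|$, and let $\hat f$ be its truncation to $[-1,1]$.

Fix $k$ with $(1-\gamma)(1+1/k)<1$, and apply Lemma~\ref{lem:witness}. We may assume that $n$ is so large that $c_0n/8\ge2Q\ln n$. By Chernoff's bound, the set $\{w\ne0\}$ contains fewer than $c_0n|w|_\omega/2$ inputs with probability at most $e^{-c_0n|w|_\omega/8}$. So, with probability at least $1-1/n$, the empirical measure of the inputs satisfies $R(1/\vartheta,2D/c_0)$ on $E$.

On this event, $\|e\|\le\vartheta^{-1}\max_j|e(X_j)|$ for all $e\in E$. Lemma~\ref{lem:A1}(i), applied to the empirical measure, shows that the minimum in \eqref{eq:lp} is at most $C$. In particular $\sum_i\alpha_{ji}^2\le CD/n$. If $f^*\in E$ is a best approximation of $f_\rho$, then
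\[
\|\tilde f-f^*\|\le\frac2\vartheta\max_j|\hat y_j-f^*(X_j)|\le C\dist(f_\rho,E)+C\max_j\Big|\sum_i\alpha_{ji}\xi_i\Big| .
\]
The weights depend only on the inputs. Given the inputs, the last maximum therefore has expectation at most $C\sqrt{D\ln n/n}$. The complementary event contributes at most $2/n$ to the risk.

\paragraph{Proof of (iii).}
Take $e\in E$ with $\|e\|=1$ and $\rho_X\{|e|\ge1/\Lambda\}<1/D$. Put $\delta=\sqrt{D/n}$, $f^0=0$ and $f^1=\delta\sign(e)(|e|-1/\Lambda)_+$. Both functions lie within $\delta/\Lambda$ of $E$, and $\|f^1-f^0\|\ge\delta/2$. The Kullback--Leibler divergence between the two laws of the sample is at most $n\delta^2/(2D)=1/2$, so their total variation distance is at most $1/2$. The two risks therefore sum to at least $\delta/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof of (i).}
Let $\bar\rho$ be the average of the laws of the $X_i$, and let $L$ be even. We construct points $x_i$ and functions $e_i\in\BB_L$, $i\le L/2$, such that
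\[
\|e_i\|=|e_i(x_i)|=1,\qquad e_i(x_j)=0\ \text{ for }j<i,\qquad\int e_i^2\,d\bar\rho\le2/L .
\]
At step $i$, the functions in $\BB_L$ that vanish at $x_1,\dots,x_{i-1}$ form a space $F$ of dimension at least $L/2$. If some nonzero element of $F$ vanishes $\bar\rho$-almost everywhere, normalize it. Otherwise let $\kappa$ be the reproducing kernel of $F$ in $\LL^2_{\bar\rho}$, and let $x_i$ maximize $\kappa(x,x)$. Since $\int\kappa(x,x)\,d\bar\rho=\dim F$, the function $e_i=\kappa(x_i,\cdot)/\kappa(x_i,x_i)$ has the required properties.

The functions $L^{-r}e_i$ belong to $\A^r$ and are $L^{-r}$-separated. Each corresponding law of the sample has divergence at most $nL^{-2r-1}$ from the law with $f_\rho=0$. Choose $L\asymp(n/\ln n)^{1/(2r+1)}$ so that this is at most $\frac14\ln(L/2)$. Fano's inequality \cite{Tsybakov} gives the claim.

\paragraph{Proof of (ii).}
We build a tree in which each coefficient is twice as large as those of its children, and its sign is a parity of their signs. The observations will carry almost no information on such parities.

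\emph{The space and the basis.} For $N\ge1$, put $k=k(N)=\lfloor\sqrt N/3\rfloor$. Take a rooted tree with root at height $k$ and leaves at height $0$, in which a node of height $h\ge1$ has $16^h$ disjoint triples of children. It has at most $2\cdot3^k4^{k(k+1)}\le2^N$ nodes. Attach a finite \emph{cell} to each node $j$. The cell of a leaf is one point. The cell of an internal node has two points $(j,\tau,+)$ and $(j,\tau,-)$ for each of its triples $\tau$. Add one-point cells until there are $2^N$ cells, and call their union $\Omega_N$.

Let $\Omega$ be the one-point compactification of the disjoint union of the $\Omega_N$, realized as a convergent sequence in $[0,1]$. The measure $\omega$ gives each cell of $\Omega_N$ the mass $2^{-N}/(N(N+1))$, spread uniformly over its points.

For each cell $j$, define $\varphi_j$ to be $1$ on that cell. If $j$ belongs to a triple $\tau$ of a parent $j'$, put also $\varphi_j(j',\tau,\pm)=\pm4$. Elsewhere $\varphi_j=0$. By Lemma~\ref{lem:A2}, these functions are part of a Schauder basis for which $\omega$ is admissible, and those supported in $\Omega_N$ have indices at most $2^{N+2}$.

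\emph{The prior.} Let $N$ be the least integer with $6n\le2^{N(2r+1)}4^{k(N)}$, and put $\delta=\frac17\,2^{-k}2^{-(N+2)r}$. Give the root of the tree of $\Omega_N$ a uniform random sign. Given the sign $\varepsilon_j$ of a node, choose the signs in each of its triples independently, and uniformly subject to their product being $\varepsilon_j$. Let $h(j)$ denote the height of $j$, and set
\[
f=\delta\sum_j2^{h(j)}\varepsilon_j\varphi_j .
\]
Let $\Sigma_\tau\in\{-3,-1,1,3\}$ be the sum of the signs in the triple $\tau$. At a point $x=(j,\tau,\pm)$ with $h=h(j)$,
\[
f(x)=g(x)+2^h\delta\,\varepsilon_j,\qquad g(x):=\pm2^{h+1}\delta\,\Sigma_\tau .
\]
Thus $\|f\|\le7\cdot2^k\delta=2^{-(N+2)r}$, so $f\in\A^r$.

The sum $\Sigma_\tau$ determines the product $\varepsilon_j$. Consecutive possible values of $g(x)$ differ by $4\cdot2^h\delta$, and the corresponding values of $f(x)-g(x)$ differ by $2\cdot2^h\delta$. Hence $f(x)=\Phi_x(g(x))$ for a piecewise linear function $\Phi_x:\RR\to\RR$ that has slopes in $[\frac12,\frac32]$ and does not depend on the signs. At all other points put $g=f$ and let $\Phi_x$ be the identity. Define
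\[
Y=\Phi_X\big(g(X)+\xi\big),\qquad\xi\sim N(0,1)\text{ independent of }X.
\]
The conditional median is $f$, and the conditional densities are bounded as required.

\emph{Reduction to noisy signs.} The pair of points $(j,\tau,\pm)$ receives on average at most $n2^{-N}16^{-h(j)}$ inputs, and the cell of a leaf receives on average at most $n2^{-N}$. These bounds exceed a fixed positive power of $n$, and there are at most $2^{N+1}$ such sets. By Chernoff's bound, with probability tending to one no count exceeds twice its bound. We condition on inputs with this property.

A response at $(j,\tau,\pm)$ can be simulated from three independent observations
\[
2^{h(j)+1}\delta\,\varepsilon_i+N(0,1/3),\qquad i\in\tau.
\]
It therefore suffices to treat the experiment in which the signs are observed through independent Gaussian channels. For a node of height $h$, the total signal-to-noise ratio is at most
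\[
\Big(3\cdot4^{h+2}\cdot\frac{2}{16^{h+1}}+2\cdot\mathbf 1_{\{h=0\}}\Big)n2^{-N}\delta^2\le8n2^{-N}\delta^2\,4^{-h}\le s\,4^{-h},\qquad s=\frac1{32}.
\]
Such a channel carries at most $s4^{-h}/2$ nats.

\emph{The information recursion.} Let $I_j$ be the mutual information between $\varepsilon_j$ and the observations of all nodes in its subtree, including $j$. We claim that $I_j\le s4^{-h(j)}$. This holds for leaves.

If a uniform sign has posterior mean $M$, its mutual information with the data lies between $\frac12\EE M^2$ and $\EE M^2$. The three signs of a triple are, marginally, independent and uniform. So the posterior mean of $\varepsilon_j$ given their three subtrees is the product of their three posterior means. The triple $\{i_1,i_2,i_3\}$ therefore carries at most $8I_{i_1}I_{i_2}I_{i_3}$ nats about $\varepsilon_j$. Given $\varepsilon_j$, its own observation and those below its different triples are independent, so the mutual information is subadditive. By induction, at height $h$,
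\[
I_j\le\tfrac12s4^{-h}+8\cdot16^h\big(s4^{-(h-1)}\big)^3=s4^{-h}\big(\tfrac12+512s^2\big)=s4^{-h}.
\]

At the root we get $\EE M^2\le2s=1/16$, so any guess of its sign is wrong with probability at least $3/8$. The average of $f$ over the root cell is $2^k\delta$ times that sign. Guessing the sign from the average of $\hat f$ over this cell shows that the Bayes risk is at least $c\,2^k\delta\ge c\,2^{-Nr}$. By the minimality of $N$,
\[
2^{-Nr}\ge c\,(4^k/n)^{r/(2r+1)}\qquad\text{and}\qquad k\asymp\sqrt{\ln n}.
\]
This completes the proof. \qed

\section{Conclusions}

The uniform boundedness of the partial sums is enough for learning at Stone's rates in $\CC(\Omega)$ and in $\LL^p$, $p\ge2$. When the inputs can be chosen, a coordinate-wise method based on the dual basis attains these rates for general losses, and every Schauder basis of $\CC(\Omega)$ has the same minimax rate. When the inputs come from an unknown distribution, a Remez inequality decides what is possible. The worst-case cost of a general loss is then a factor $\exp(\Theta(\sqrt{\ln n}))$.

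Two questions remain. The estimator of Theorem~\ref{thm:passive}(i) involves an exhaustive search, and we do not know whether its rate can be attained in polynomial time. We have also not determined the cost of a general loss in the $\LL^p$ norm, $2<p<\infty$, when the input distribution is unknown.

\appendix
\section{Appendix}\label{sec:appendix}

\begin{lemma}\label{lem:A1}
Let $\omega$ satisfy $R(\Lambda,D)$ on $E$.
\begin{enumerate}[label=(\roman*)]
\item For each $x\in\Omega$ there is $G_x$ with $|G_x|\le\Lambda D$ and $\int|G_x|\,d\omega\le\Lambda$, such that $e(x)=\int G_xe\,d\omega$ for all $e\in E$.
\item There is $Z\subset\Omega$ with $|Z|\le CD^2$ such that $\|e\|\le2\Lambda\max_Z|e|$ for all $e\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functions $G$ with $|G|\le\Lambda D$ and $\int|G|\,d\omega\le\Lambda$ form a convex, weakly compact subset of $\LL^2_\omega$. The functionals that they induce on $E$ therefore form a compact convex set. Given $e\in E\setminus\{0\}$, let $F=\{|e|\ge\|e\|/\Lambda\}$. The function $G=\Lambda\sign(e)\mathbf 1_F/\omega(F)$ is one of these functions, and $\int Ge\,d\omega\ge\|e\|\ge e(x)$. So no $e$ separates evaluation at $x$ from the set, and evaluation at $x$ belongs to it.

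(ii) The Remez inequality gives $\|e\|^2\le\Lambda^2D\int e^2d\omega$. For an orthonormal basis $\{e_j\}$ of $E$ in $\LL^2_\omega$ this means $\sum_je_j(x)^2\le\Lambda^2D$, and integration gives $\dim E\le\Lambda^2D$. The unit sphere of $E$ has a $1/(2\Lambda)$-net of size at most $(1+4\Lambda)^{\dim E}$. For a given element $e$ of the net, $M$ independent points from $\omega$ all miss $\{|e|\ge1/\Lambda\}$ with probability at most $\exp(-M/D)$. If $M>\Lambda^2D^2\ln(1+4\Lambda)$, some set $Z$ of at most $M$ points therefore meets all these sets. Then $\max_Z|e|\ge1/(2\Lambda)$ on the whole unit sphere.
\end{proof}

\begin{lemma}\label{lem:A2}
The functions $\varphi_j$ in the proof of Theorem~\ref{thm:lower}(ii) are part of a Schauder basis of $\CC(\Omega)$ for which $\omega$ is admissible. Those supported in $\Omega_N$ have indices between $2^N$ and $2^{N+2}$.
\end{lemma}
\begin{proof}
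Let $\mathcal H_N$ be the list of the $2^N$ functions $\varphi_j$ supported in $\Omega_N$. The size of each cell of $\Omega_N$ is a power of two and is at most $2^N$. Let $\mathcal T_N$ list the nonconstant Haar functions of these cells, cell by cell and in their natural order. It has at most $2^N$ members. Enumerate
\[
1,\ \mathcal H_1,\ \mathcal H_2,\ \mathcal T_1,\ \mathcal H_3,\ \mathcal H_4,\ \mathcal T_2,\ \dots,
\]
with $\mathcal T_N$ placed directly after $\mathcal H_{2N}$. The indices of $\mathcal H_N$ are as stated, and those of $\mathcal T_N$ are at least $4^N$.

The average of $\varphi_j$ over the cell $i$ is $\delta_{ij}$, and
\begin{equation}\label{eq:13}
\Big\|\sum_j\beta_j\varphi_j\Big\|\le13\max_j|\beta_j| .
\end{equation}
Hence $\mathcal H_N$ followed by $\mathcal T_N$ is a basis for the functions on $\Omega_N$, and the coefficients of the $\varphi_j$ are the cell averages. Haar partial sums are contractions, so all partial sums of this basis have norm at most $13+14=27$. The blocks $\Omega_N$ are disjoint, and finitely supported functions are dense among the continuous functions that vanish at the limit point. The enumeration is therefore a Schauder basis of $\CC(\Omega)$.

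To check admissibility, write $e\in\BB_L$ as $\beta_0+e_0$, where $\beta_0$ is its value at the limit point, and put $a=\|e_0\|$. Suppose first that $|\beta_0|\ge a/52$. Then $|e|=|\beta_0|\ge\|e\|/53$ on the first block $\Omega_N$ with $2^N>L$, which has mass at least $c/\ln^2(2L)$.

Otherwise, let $e_0$ attain its norm on $\Omega_N$, so that $2^N\le L$. If $\BB_L$ contains a member of $\mathcal T_N$, then $4^N\le L$, and every point of $\Omega_N$ has mass at least $c/(L\ln^2(2L))$. If it does not, \eqref{eq:13} gives a cell of $\Omega_N$ over which the average of $e_0$ is at least $a/13$ in absolute value. Then $|e_0|\ge a/26$ on at least a fraction $1/26$ of that cell. In both cases $|e|\ge a/52\ge\|e\|/53$ on a set of mass at least $c/(L\ln^2(2L))$.
\end{proof}

\end{document}
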